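# Byzantine Edge Learning With Roaming Devices: Optimal Regret and Its Computational Price

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study Byzantine-tolerant learning in the device–edge–cloud architecture when data depend on location and devices roam adversarially. There are $N$ devices with persistent identities, of which a fixed set of at most $f$ is Byzantine. In each round, each of $n$ fault-free edge servers hears from $m$ devices, at most a fraction $r<1/2$ of them Byzantine. Fault-free gradients are unbiased with variance at most $\sigma^2$. We assume neither a common minimizer nor bounded heterogeneity. For convex $G$-Lipschitz costs that may change in every round, on a domain of diameter $D$, we give an exponential-time algorithm with $T$-round regret $O\big(GD\sqrt T+\sigma D\sqrt{fT\log(eN/f)/(nm)}\big)$ for fixed $r$. When $f\le n\lfloor rm\rfloor$, this is optimal up to the logarithm, unless it exceeds the trivial bound $GDT$. For costs that do not change, a semidefinite program of polynomial size estimates the global gradient with mean squared error $O(\sigma^2f/S)$ from $S$ reports, which is optimal in the same range of $f$. Finally, under the sparse learning-parity-with-noise assumption, for $m=\Theta(\log N)$ and polynomial horizons, every polynomial-time algorithm suffers regret $T/\mathrm{polylog}\,N$ on linear costs. In that setting, regret $O(\sqrt T)$ is achievable in polynomial time if either the devices or the costs stay fixed.**

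***Index Terms*—Byzantine fault tolerance, edge computing, federated learning, mobility, online learning, statistical–computational gap.**

## I. Introduction

Edge learning draws its data from vehicles, phones and sensors that pass by edge servers. What a device observes depends on where it is and when. Du *et al.* [1] proposed a natural model for this setting. Devices near the same server sample from the same distribution, and only a bounded fraction of them is Byzantine. Their algorithm, CRACAU, discards the longest gradients at each server. Its analysis requires that all locations share a minimizer and that the noise vanishes there. They leave open the limits of non-i.i.d. data, the tradeoff between traffic and fault tolerance, and learning when the data change.

*Why mobility is an obstacle:* If the noise does not vanish, Byzantine devices can hide a bias inside it, and a defense must use history [3]. The usual defenses compare running sums or momenta of different devices [2], [3]. These are comparable because all fault-free devices estimate the same quantity. Roaming destroys this property, since devices on different routes have unrelated sums. Keeping records at each server does not help if a device never returns, or if the data have changed when it does.

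*Can learning be exact under arbitrary traffic?* We show that it can, at nearly the rate that is optimal for devices that never move. The cost of mobility is computational.

*Contributions:* All results assume persistent identities, a fixed Byzantine set, fault-free servers, unbiased noise of bounded variance, and a fault fraction $r<1/2$ at each server.

1) For convex costs, an exponential-time algorithm has regret $O(\sqrt T)$ under adversarial mobility, heterogeneity and drift (Theorem 1).
2) Without drift, a polynomial-time estimator has squared error $O(\sigma^2f/S)$ under adversarial mobility (Theorem 2). Thus a Byzantine device costs no more, up to a constant, than one corrupted sample. This gives exact convergence for smooth strongly convex costs and stationarity for smooth nonconvex costs.
3) For fixed $r$ and $f\le n\lfloor rm\rfloor$, the estimator is optimal up to a constant and the regret up to $\sqrt{\log(eN/f)}$ (Theorem 3).
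4) Assuming sparse learning parity with noise (LPN) is hard, mobility and drift together force nearly linear regret on polynomial-time algorithms, for cells of logarithmic size and polynomial horizons (Theorem 4).

Section II reviews related work and Section III gives the model. Section IV presents the algorithms, Section V analyzes them, and Section VI proves the lower bounds. Section VII concludes.

## II. State of the Art

Table I lists the closest results.

**TABLE I. Closely related work**

| Work | Participation | Data | Guarantee |
|---|---|---|---|
| CRACAU [1] | roaming | by location; common minimizer, relative noise | convergence if $r<\mu/(4.12L)$ |
| [2], [3] | full | one distribution | vanishing error |
| [5] | full | one distribution | $O(\sqrt T)$ regret |
| [6] | random cohorts | by device | nonvanishing error |
| Theorem 1 | adversarial roaming | by location, drifting | near-optimal regret, exponential time |
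| Theorem 2 | adversarial roaming | by location, fixed | optimal gradient error, polynomial time |

### A. Byzantine-Tolerant ML

When each device has its own cost, heterogeneity causes an unavoidable error [4]. Dong *et al.* [5] prove linear regret for a broad class of aggregation rules when each device receives its own adversarial losses. These results do not conflict with ours, because here costs belong to locations. Work on partial participation [6], [7] samples the devices at random. Dorfman *et al.* [8] let the set of faulty devices change, which is a different kind of mobility. Roy *et al.* [9] obtain exact convergence in linear estimation with a fixed sensing vector for each worker.

### B. Learning From Untrusted Reporters

Steinhardt *et al.* [10] treat raters who each see a few randomly assigned items. They allow a faulty majority, use trusted ratings, and need order $\epsilon^{-4}$ ratings per rater for accuracy $\epsilon$. Ma and Olshevsky [11] study locally bounded faults in rank-one matrix completion. In learning from untrusted batches [12], [13], all good batches have one distribution. We know of no earlier vanishing-error guarantee for location-dependent data with additive noise and adversarial routes.

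We borrow several tools. Comparing candidate sets of agents through their common subsets appears in [14]. Self-play in skew-symmetric games is used in [15], and the equilibrium below is the logit equilibrium of [16]. Our semidefinite program follows the sum-of-squares method of [17], [18]. Lemma 4 uses Gaussian smoothing as in [19] and Gaussian rounding as in [20].

## III. Preliminaries

### A. System and Fault Model

There are $N$ devices, $n$ edge servers and a cloud. An unknown set $B$ of at most $f$ devices, where $1\le f\le N$, is fixed before the run. Let $r<1/2$ and $\gamma=1-2r$. Parameters lie in a closed convex set $\Theta\subseteq\mathbb R^d$. Round $t$ proceeds as follows.

1) The cloud publishes $\theta^t\in\Theta$.
2) The adversary, knowing the whole past, chooses differentiable costs $Q_1^t,\dots,Q_n^t$. It also chooses disjoint *cells* $C_1^t,\dots,C_n^t$ of $m$ devices each, with $|C_j^t\cap B|\le rm$.
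3) Each $i\in C_j^t\setminus B$ reports $g_i^t=\nabla Q_j^t(\theta^t)+\xi_i^t$. Given everything so far, the $\xi_i^t$ are independent and centered, with $\mathbb E\|\xi_i^t\|^2\le\sigma^2$.
4) The Byzantine devices in the cells see these reports and report arbitrary vectors.
5) The edge servers forward the reports and their senders' identities to the cloud.

The global cost is $Q^t=\frac1n\sum_jQ_j^t$, and the regret is
$$R_T=\mathbb E\Big[\sum_{t=1}^TQ^t(\theta^t)-\min_{v\in\Theta}\sum_{t=1}^TQ^t(v)\Big].$$
The costs are *stationary* if $Q_j^t=Q_j$ for all $t$. As is customary, we treat convex programs as solved exactly. The letter $C$ without indices denotes an absolute constant.

### B. Standard Facts

We use the Huber function
$$\psi(x)=\max_{\|z\|\le1}\big(\langle x,z\rangle-\tfrac12\|z\|^2\big).$$
It is even, convex, 1-Lipschitz and 1-smooth, with $\psi(0)=0$. Since $\psi(2x)\le4\psi(x)$, we have $\psi(x+y)\le2\psi(x)+2\psi(y)$.

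Let $\Pi$ be the projection onto $\Theta$. If $u^+=\Pi(u-g)$ and $v\in\Theta$, then
$$2\langle g,u^+-v\rangle\le\|u-v\|^2-\|u^+-v\|^2-\|u^+-u\|^2.\tag{1}$$
For distributions $p,\bar p$ and a function $X$, the Donsker–Varadhan inequality states that
$$\mathbb E_pX\le\mathrm{KL}(p\|\bar p)+\ln\mathbb E_{\bar p}\,e^X.\tag{2}$$

## IV. Proposed Algorithms

### A. Description

*1) Drifting costs:* A *hypothesis* is a set $A$ of at most $f$ devices. It is *alive* in round $t$ if $|A\cap C_j^s|\le rm$ for all $j$ and all $s\le t$. The true set $B$ is always alive. For a set $U$ of devices, put
$$a^t(U)=\frac1n\sum_{j=1}^n\frac1{|C_j^t\setminus U|}\sum_{i\in C_j^t\setminus U}g_i^t .$$
Two alive hypotheses $A,A'$ together leave at least $\gamma m$ devices in every cell, so $a^t(A\cup A')$ is defined. If either hypothesis is true, this vector is an unbiased gradient estimate. It can therefore settle a dispute between the two, although the cloud does not know which is right.

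Each hypothesis $A$ holds a weight $p(A)$ and a point $u_A\in\Theta$. It gains weight by showing that its rivals misjudge the gradient along $\theta^t-u_A$.

**Algorithm 1: TOURNEY.** Let $\Theta$ have diameter $D$. The parameters are $\lambda,\beta>0$, and $1/\eta=\beta+2/(\lambda D)$. Initially $p^0$ is uniform on all hypotheses and $u_A^1=\theta^1$. In round $t$:

1) *Collect.* Let $\bar p^{\,t}$ be $p^{t-1}$ conditioned on the alive hypotheses.
2) *Challenge.* For alive $A,A'$, set
$$\Delta(A,A')=\lambda\big(a^t(A\cup A')-a^t(A)\big),$$
$$c(A,A')=\tfrac1D\langle\Delta(A,A'),\theta^t-u^t_{A'}\rangle+4\psi(\Delta(A,A')),$$
$$\pi(A',A)=c(A,A')-c(A',A).$$
3) *Reweight.* Find the distribution $p^t$ with
$$p^t(A')\propto\bar p^{\,t}(A')\exp\Big(\sum_A\pi(A',A)\,p^t(A)\Big).\tag{3}$$
4) *Aggregate.* Set $\hat g^t=\sum_Ap^t(A)\,a^t(A)$.
5) *Update.* Set $\theta^{t+1}=\Pi(\theta^t-\eta\hat g^t)$ and $u_A^{t+1}=\Pi\big(u_A^t-\lambda D(a^t(A)-\hat g^t)\big)$.

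To solve (3), consider $p^\top\pi p'-\mathrm{KL}(p\|\bar p^{\,t})+\mathrm{KL}(p'\|\bar p^{\,t})$. This function is strictly concave in $p$, strictly convex in $p'$, and antisymmetric. Its unique saddle point therefore has the form $(p^t,p^t)$, and (3) is the optimality condition.

*2) Stationary costs:* The cloud publishes the same $\theta$ for $\tau$ rounds. Put $M=m\tau$ and $S=nM$. Let $\mathcal R_j$ be the set of $M$ reports at server $j$, and $\mathcal R_{ij}$ those among them sent by device $i$.

Introduce Boolean variables $x_i$, meaning that device $i$ is excluded, and put $w_i=1-x_i$. For a report $k$, the symbols $x_k,w_k$ refer to its sender. Define the polynomials
$$h_j=\frac1M\sum_{k\in\mathcal R_j}w_k,\qquad Z_{ij}=\frac{w_i}M\sum_{k\in\mathcal R_{ij}}\sum_{l\in\mathcal R_j}w_l\,(g_k-g_l).$$
A linear functional $\tilde{\mathbb E}$ on polynomials of degree at most four, taken modulo $x_i^2=x_i$, is *feasible* if:

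- $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}\sum_ix_i\le f$;
- $\tilde{\mathbb E}P^2\ge0$ whenever $\deg P\le2$;
- $\tilde{\mathbb E}[(h_j-1+r)P^2]\ge0$ for all $j$ whenever $\deg P\le1$.

Evaluation at $x=\mathbf 1_B$ is feasible. Let $\mathcal K$ be the set of positive semidefinite $N\times N$ matrices with diagonal entries at most 1 and trace at most $f$.

**Algorithm 2: POOL.**

1) *Reweight.* Find a feasible $\tilde{\mathbb E}$ that minimizes
$$\max_{K\in\mathcal K}\sum_{i,i'}K_{ii'}\sum_j\tilde{\mathbb E}\langle Z_{ij},Z_{i'j}\rangle.\tag{4}$$
2) *Aggregate.* Set $\hat g_j=\sum_{k\in\mathcal R_j}\tilde{\mathbb E}[w_k]\,g_k\big/\sum_{k\in\mathcal R_j}\tilde{\mathbb E}[w_k]$. If $f\ge n$, output $\hat g=\frac1n\sum_j\hat g_j$.
3) *Reduce.* If $f<n$, compute $v_i=\sum_j\sum_{k\in\mathcal R_{ij}}(g_k-\hat g_j)$ for every device, and discard the $f$ longest of these vectors. Output $\hat g=\frac1n\sum_j\hat g_j+\frac1S\sum_{i\text{ kept}}v_i$.

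Dualizing the maximum turns step 1 into one semidefinite program of polynomial size. Step 3 is the filter of [1], applied to each device's accumulated residual. POOL does not need to know $\sigma$.

### B. Properties

Put $\Lambda=2+f\ln(eN/f)$.

**Theorem 1.** Let $\Theta$ have diameter $D$, let $\sigma>0$, and run TOURNEY with $\lambda=\frac{\gamma}{12\sigma}\sqrt{\Lambda nm/T}$.

(a) If every $Q^t$ is convex with $\|\nabla Q^t\|\le G$ on $\Theta$, and $\beta=G\sqrt T/D$, then
$$R_T\le GD\sqrt T+\frac{25\,\sigma D}{\gamma}\sqrt{\frac{\Lambda T}{nm}}.$$

(b) If $Q^t=Q$ is convex and $L$-smooth, and $\beta=L$, then the average $\bar\theta$ of $\theta^2,\dots,\theta^{T+1}$ satisfies
$$\mathbb EQ(\bar\theta)-\min_\Theta Q\le\frac{LD^2}{2T}+\frac{25\,\sigma D}{\gamma}\sqrt{\frac{\Lambda}{nmT}}.$$

**Theorem 2.** For stationary costs, POOL satisfies
$$\mathbb E\,\frac1n\sum_j\|\hat g_j-\nabla Q_j(\theta)\|^2\le\frac{C\sigma^2(f+n)}{\gamma^2S},\qquad\mathbb E\|\hat g-\nabla Q(\theta)\|^2\le\frac{C\sigma^2f}{\gamma^2S}.$$

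**Corollary 1.** Let the costs be stationary, $\Theta=\mathbb R^d$, $Q$ be $L$-smooth, and $Q(\theta^1)-\inf Q\le\Delta_0$. Put $V=C\sigma^2f/(\gamma^2nm)$. Gradient descent with POOL achieves:

(a) $\mathbb E\|\nabla Q(\theta)\|^2\le\epsilon^2$ at a random iterate, within $\lceil4L\Delta_0/\epsilon^2\rceil\lceil2V/\epsilon^2\rceil$ rounds;

(b) $\mathbb EQ(\theta)-\min Q\le\epsilon$ within $\lceil\kappa\ln(2\Delta_0/\epsilon)\rceil+4\kappa V/(\mu\epsilon)$ rounds, if $Q$ is $\mu$-strongly convex, $\kappa=L/\mu$ and $\epsilon\le\Delta_0$.

### C. Discussion

1) *Traffic:* The bounds do not depend on the routes. A device may never revisit a server, and may never meet the same peer twice.
2) *Local majority:* The condition $r<1/2$ cannot be relaxed. If half of a fixed cell is Byzantine, the two halves can report exact gradients of two different costs, and the cloud cannot tell which is true.
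3) *Resources:* TOURNEY takes time polynomial in the number of hypotheses, which is at most $(eN/f)^f$. POOL is polynomial but far from linear. Both need all reports and identities at the cloud, so neither gives location privacy.

## V. Convergence Proof

### A. An Exponential Inequality

**Lemma 1.** Let $I_k,s_k$ be finite sequences adapted to a filtration $(\mathcal F_k)$, and put $\omega_k=\mathbb E[s_k^2\mid\mathcal F_{k-1}]$. Suppose $|I_k|\le s_k$ and $\mathbb E[I_k\mid\mathcal F_{k-1}]\le\omega_k/2$. Then
$$\mathbb E\exp\sum_k\big(I_k-(s_k-1)_+-\tfrac32\omega_k\big)\le1.$$

*Proof.* Let $y=\min(I_k,1)$. Then $y\ge I_k-(s_k-1)_+$ and $e^y\le1+y+y^2\le1+I_k+s_k^2$. Hence $\mathbb E[e^y\mid\mathcal F_{k-1}]\le e^{3\omega_k/2}$. Iterate over $k$. ∎

### B. Convergence of TOURNEY

Put $\delta^t=\lambda(a^t(B)-\hat g^t)$. This is the scaled difference between the cloud's estimate and the one it would use if it knew $B$.

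**Lemma 2.** There is a random variable $W$ with
$$\mathbb EW\le\Lambda-1+\frac{142\lambda^2\sigma^2T}{\gamma^2nm}$$
such that, simultaneously for all $v\in\Theta$,
$$\sum_t\Big(\tfrac1D\langle\delta^t,\theta^t-v\rangle+\psi(\delta^t)\Big)\le W.\tag{5}$$

*Proof. Part A (the weight of $B$).* Fix a round and omit $t$. For alive $A$, put $\delta_A=\lambda(a(B)-a(A))$ and $\zeta_A=\Delta(B,A)$. Then $\Delta(A,B)=\delta_A+\zeta_A$. Since $4\psi(\delta_A+\zeta_A)\ge2\psi(\delta_A)-4\psi(\zeta_A)$, we have
$$\pi(B,A)\ge\tfrac1D\langle\delta_A,\theta-u_B\rangle+2\psi(\delta_A)-X_A,$$
where $X_A=\frac1D\langle\zeta_A,u_B-u_A\rangle+8\psi(\zeta_A)$.

Take logarithms in (3) and average over $A'\sim p$. Because $p^\top\pi p=0$, the logarithm of the normalizing constant is $-\mathrm{KL}(p\|\bar p)$. Using $\mathbb E_p\delta_A=\delta$, the convexity of $\psi$, and (2), we obtain
$$\ln\frac{p(B)}{\bar p(B)}=\mathbb E_{A\sim p}\,\pi(B,A)+\mathrm{KL}(p\|\bar p)\ge\tfrac1D\langle\delta,\theta-u_B\rangle+2\psi(\delta)-\ln\mathbb E_{\bar p}\,e^{X_A}.\tag{6}$$
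Since $\bar p^{\,t}(B)\ge p^{t-1}(B)$, the left sides sum over $t$ to at most $-\ln p^0(B)\le\Lambda-2$.

*Part B (the point of $B$).* We have $u_B^{t+1}=\Pi(u_B^t-D\delta^t)$. Inequality (1) and the definition of $\psi$, with $z=(u_B^t-u_B^{t+1})/D$, give
$$\sum_t\tfrac1D\langle\delta^t,u_B^t-v\rangle\le\tfrac12+\sum_t\psi(\delta^t).$$
Adding this to the sum of (6) proves (5) with
$$W=\Lambda-1+\sum_t\ln\mathbb E_{\bar p^{\,t}}e^{X^t_A}.$$

*Part C (noise).* Condition on everything up to step 2 of a round. This fixes $\bar p$ and all points $u_A$. The vector $\zeta_A$ involves only fault-free reports, and the true gradient cancels within each cell. Thus $\zeta_A=\lambda\sum_kc_k\xi_k$, with at most $nm$ terms and fixed coefficients $|c_k|\le1/(\gamma nm)$.

As a function of $\zeta_A$, the quantity $X_A$ is 9-Lipschitz, 8-smooth and zero at zero. Its increments along the partial sums therefore satisfy Lemma 1 with $s_k=9\lambda\|\xi_k\|/(\gamma nm)$.

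The variable $Y=\sum_k\big((s_k-1)_++\frac32\omega_k\big)$ does not depend on $A$, so $\mathbb E\,\mathbb E_{\bar p}\,e^{X_A-Y}\le1$. By Jensen's inequality and $(s-1)_+\le s^2/4$,
$$\mathbb E\ln\mathbb E_{\bar p}\,e^{X_A}\le\mathbb EY\le\frac74\cdot\frac{81\lambda^2\sigma^2}{\gamma^2nm}\le\frac{142\lambda^2\sigma^2}{\gamma^2nm}.\qquad∎$$

*Proof of Theorem 1.* Write $\nabla^t=\nabla Q^t(\theta^t)$, $\varepsilon^t=a^t(B)-\nabla^t$ and $z^t=(\theta^{t+1}-\theta^t)/D$. The $\varepsilon^t$ are martingale differences with $\mathbb E\|\varepsilon^t\|^2\le2\sigma^2/(nm)$. We have $\nabla^t=\hat g^t+\delta^t/\lambda-\varepsilon^t$, and the three terms satisfy
$$\langle\hat g^t,\theta^{t+1}-v\rangle\le\tfrac1{2\eta}\big(\|\theta^t-v\|^2-\|\theta^{t+1}-v\|^2-D^2\|z^t\|^2\big),$$
$$\tfrac1\lambda\langle\delta^t,\theta^{t+1}-v\rangle\le\tfrac D\lambda\big(\tfrac1D\langle\delta^t,\theta^t-v\rangle+\psi(\delta^t)+\tfrac12\|z^t\|^2\big),$$
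$$-\langle\varepsilon^t,\theta^{t+1}-v\rangle\le\langle\varepsilon^t,v-\theta^t\rangle+\tfrac{\lambda D}2\|\varepsilon^t\|^2+\tfrac D{2\lambda}\|z^t\|^2.$$
Define
$$H(v)=\sum_t\Big(\langle\nabla^t,\theta^{t+1}-v\rangle+\tfrac\beta2\|\theta^{t+1}-\theta^t\|^2\Big).$$
Since $D^2/(2\eta)=\beta D^2/2+D/\lambda$, summing the three bounds and using (5) gives
$$H(v)\le\frac{\beta D^2}2+\frac D\lambda(1+W)+\frac{\lambda D}2\sum_t\|\varepsilon^t\|^2+\sum_t\langle\varepsilon^t,v-\theta^t\rangle.$$
The last sum is at most $D\|\sum_t\varepsilon^t\|+\sum_t\langle\varepsilon^t,\theta^1-\theta^t\rangle$, and the second of these terms has mean zero. As $\Lambda\ge3$,
$$\mathbb E\max_vH(v)\le\frac{\beta D^2}2+\frac{D\Lambda}\lambda+\frac{143\lambda D\sigma^2T}{\gamma^2nm}+\sigma D\sqrt{\frac{2T}{nm}}\le\frac{\beta D^2}2+\frac{25\sigma D}\gamma\sqrt{\frac{\Lambda T}{nm}}.$$

In case (a), convexity and Young's inequality give $\sum_t(Q^t(\theta^t)-Q^t(v))\le H(v)+TG^2/(2\beta)$. In case (b), convexity and smoothness give $\sum_t(Q(\theta^{t+1})-Q(v))\le H(v)$. Both claims follow. ∎

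*Remark 1 (devices that do not move).* If the cells never change, each server can run its own tournament on its $m$ devices, and the cloud can average the resulting estimates. Lemma 2 holds at each server with $n=1$ and $\Lambda=m+2$. Averaging (5) over the servers and repeating the proof gives $R_T=O(GD\sqrt T+\sigma D\sqrt T/\gamma)$. Each server solves a convex problem of size $2^{O(m)}$ per round.

### C. Convergence of POOL

For vectors $U_1,\dots,U_N\in(\mathbb R^d)^n$, define
$$\Phi(U)=\max_{K\in\mathcal K}\sum_{i,i'}K_{ii'}\langle U_i,U_{i'}\rangle.$$
The function $\sqrt\Phi$ is a seminorm. Let $\bar g_j$ be the mean of the fault-free reports at server $j$. For $i\notin B$, define the $j$th blocks
$$Z^*_{ij}=\sum_{k\in\mathcal R_{ij}}(g_k-\bar g_j),\qquad\Xi_{ij}=\sum_{k\in\mathcal R_{ij}}\xi_k,$$
and set both to zero for $i\in B$. Let $b_j\le rM$ be the number of Byzantine reports at server $j$.

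**Lemma 3.** For all values of the reports, $\sum_j\|\hat g_j-\bar g_j\|^2\le16\,\Phi(Z^*)/(\gamma M)^2$.

*Proof.* Define the linear polynomials
$$y_j=\frac1M\sum_{k\in\mathcal R_j}w_k(g_k-\bar g_j),\qquad\alpha_j=\frac1M\sum_{k\in\mathcal R_j\text{ fault-free}}w_k.$$
Then $Z_{ij}=w_i\sum_{k\in\mathcal R_{ij}}\big(h_j(g_k-\bar g_j)-y_j\big)$. At $x=\mathbf 1_B$ this equals $h_jZ^*_{ij}$, with $0\le h_j\le1$. The optimal value of (4) is therefore at most $\Phi(Z^*)$.

Since $\sum_iZ_{ij}=0$ and $\sum_iZ_{ij}^*=0$, summing $Z_{ij}$ over $i\notin B$ gives the polynomial identity
$$M\alpha_jy_j=\sum_{i\in B}Z_{ij}-h_j\sum_ix_iZ^*_{ij}.\tag{7}$$
We also have
$$\alpha_j-\gamma=(h_j-1+r)+\Big(r-\frac{b_j}M\Big)+\frac1M\sum_{k\in\mathcal R_j\text{ Byzantine}}x_k^2,$$
$$\alpha_j^2-\gamma^2=(\alpha_j-\gamma)^2+2\gamma(\alpha_j-\gamma),$$
$$1-h_j^2=\frac1M\sum_{k\in\mathcal R_j}\big((w_k-h_j)^2+x_k^2\big).$$
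Hence, for every $P$ of degree at most one, feasibility implies $\tilde{\mathbb E}[\alpha_j^2P^2]\ge\gamma^2\tilde{\mathbb E}P^2$ and $\tilde{\mathbb E}[h_j^2P^2]\le\tilde{\mathbb E}P^2$. Squaring (7) yields
$$\gamma^2M^2\sum_j\tilde{\mathbb E}\|y_j\|^2\le2\sum_j\tilde{\mathbb E}\Big\|\sum_{i\in B}Z_{ij}\Big\|^2+2\sum_j\tilde{\mathbb E}\Big\|\sum_ix_iZ^*_{ij}\Big\|^2\le4\Phi(Z^*).$$
The last step uses $\mathbf 1_B\mathbf 1_B^\top\in\mathcal K$ and $\tilde{\mathbb E}[xx^\top]\in\mathcal K$.

Finally, $\hat g_j-\bar g_j=\tilde{\mathbb E}y_j/\tilde{\mathbb E}h_j$, where $\tilde{\mathbb E}h_j\ge1/2$ and $\|\tilde{\mathbb E}y_j\|^2\le\tilde{\mathbb E}\|y_j\|^2$. ∎

The next bound needs only second moments, and it allows the routes to depend on past noise.

**Lemma 4.** $\mathbb E\,\Phi(\Xi)\le\sigma^2M(160n+16f)$.

*Proof.* Rescale so that $M\sigma^2=1$. List the reports in time order, with $\xi_k=0$ for Byzantine reports. The server $j(k)$ and the sender of report $k$ are determined before $\xi_k$ is drawn. For $u\in(\mathbb R^d)^n$, put $F(u)=\sum_i\psi(\langle\Xi_i,u\rangle)$.

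*Part A (a bound uniform in $u$).* For fixed $u$, the increments of $F(u)$ satisfy Lemma 1 with $s_k(u)=|\langle\xi_k,u_{j(k)}\rangle|$. So $\mathbb Ee^{\Omega(u)}\le1$, where
$$\Omega(u)=F(u)-\sum_k\big((s_k(u)-1)_++\tfrac32\omega_k(u)\big).$$
Let $\phi$ be a standard Gaussian vector and $Y_0=\ln\mathbb E_\phi e^{\Omega(\phi)}$. Then $\mathbb EY_0\le0$. By (2), $\mathbb E_\phi\Omega(u+\phi)\le Y_0+\|u\|^2/2$ for all $u$ at once. Moreover,
$$F(u)\le\mathbb E_\phi F(u+\phi),\qquad\mathbb E_\phi\sum_k\omega_k(u+\phi)\le\|u\|^2+n,$$
$$\mathbb E_\phi(s_k(u+\phi)-1)_+\le\big(\|\xi_k\|\|u_{j(k)}\|-\tfrac12\big)_++\tfrac12\|\xi_k\|^2.$$
The last line uses $(s-\frac12)_+\le s^2/2$. With $\Gamma_j(s)=\sum_{k\in\mathcal R_j}(s\|\xi_k\|-\frac12)_+$, we conclude that
$$F(u)\le Y_0+2\|u\|^2+\tfrac32n+\tfrac12\sum_k\|\xi_k\|^2+\sum_j\Gamma_j(\|u_j\|).\tag{8}$$

*Part B (heavy tails).* Let $W_j$ be the sum of those $\|\xi_k\|$, $k\in\mathcal R_j$, that exceed 1. Its compensator is at most 1, and its martingale part has second moment at most 1. So $\mathbb EW_j^2\le4$.

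For $v>0$, let $E_j(v)$ be the sum of those $\|\xi_k\|$, $k\in\mathcal R_j$, that lie in $(1/(2v),1]$. Each summand is at most $\min(1,2v\|\xi_k\|^2)$. Since $e^y\le1+2y$ on $[0,1]$, we get $\mathbb Ee^{E_j(v)}\le e^{4v}$. Using $E_j(v)\le5v+e^{E_j(v)-5v}$,
$$\Gamma_j(s)\le sW_j+\int_0^sE_j(v)\,dv\le3s^2+\tfrac12W_j^2+\int_0^\infty e^{E_j(v)-5v}\,dv.$$
The last two terms have total expectation at most 3. By (8), there is a variable $Y$ with $\mathbb EY\le5n$ such that $F(u)\le5\|u\|^2+Y$ for all $u$.

*Part C (rounding).* Write an optimal $K$ as the Gram matrix of vectors $p_i$, and put $P=\sum_i\Xi_ip_i^\top$. Then $\|P\|_F^2=\Phi(\Xi)$. For a standard Gaussian $\phi'$, take
$$u=0.08\,P\phi',\qquad z_i=\|p_i\|\operatorname{sign}\langle p_i,\phi'\rangle.$$
Then $|z_i|\le1$, $\sum_iz_i^2\le f$ and $\mathbb E_{\phi'}[z_i\phi']=\sqrt{2/\pi}\,p_i$. By the definition of $\psi$, we have $\sum_iz_i\langle\Xi_i,u\rangle\le F(u)+f/2$. Averaging over $\phi'$ gives
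$$0.08\sqrt{2/\pi}\;\Phi(\Xi)\le5(0.08)^2\,\Phi(\Xi)+Y+f/2.$$
Thus $\Phi(\Xi)\le32Y+16f$. ∎

*Proof of Theorem 2.* Let $\bar\xi_j=\bar g_j-\nabla Q_j(\theta)$. Then $(M-b_j)\bar\xi_j$ is a martingale sum with second moment at most $M\sigma^2$.

For $i\notin B$, we have $\Xi_{ij}-Z^*_{ij}=|\mathcal R_{ij}|\,\bar\xi_j$. Since $|K_{ii'}|\le1$, it follows that $\mathbb E\Phi(\Xi-Z^*)\le nM\sigma^2$. Put $e_j=\hat g_j-\nabla Q_j(\theta)$. Lemmas 3 and 4, together with $M-b_j\ge M/2$, give
$$\mathbb E\sum_j\|e_j\|^2\le\frac{C\sigma^2(f+n)}{\gamma^2M}.\tag{9}$$
This proves the first claim, and also the second when $f\ge n$.

Let $f<n$. For $i\notin B$, write $v_i=\nu_i-\sum_j|\mathcal R_{ij}|e_j$, where $\nu_i=\sum_j\Xi_{ij}$. Then
$$S\big(\hat g-\nabla Q(\theta)\big)=\sum_{i\notin B}\nu_i+\sum_jb_je_j+\Big(\sum_{i\text{ kept}}v_i-\sum_{i\notin B}v_i\Big).$$
We bound the three terms in turn.

- The first has second moment at most $S\sigma^2$.
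- A device sends at most $\tau$ reports, so $\sum_jb_j^2\le Mf\tau$. By (9) and $n\tau\le S$, the second term has second moment $O(fS\sigma^2/\gamma^2)$.
- There are no more kept Byzantine vectors than discarded fault-free ones, and none of the former is longer than any of the latter. The squared norm of the third term is therefore at most
$$4f\sum_{i\notin B}\|v_i\|^2\le8f\Big(\sum_{i\notin B}\|\nu_i\|^2+\tau M\sum_j\|e_j\|^2\Big).$$
Its expectation is $O(fS\sigma^2/\gamma^2)$.

Dividing by $S^2$ finishes the proof. ∎

*Proof of Corollary 1.* After an epoch of $\tau$ rounds, take the step $\theta^+=\theta-\hat g/L$. Smoothness and Theorem 2 give, conditionally on the past,
$$\mathbb EQ(\theta^+)\le Q(\theta)-\frac{\|\nabla Q(\theta)\|^2}{2L}+\frac V{2L\tau}.$$
For (a), sum over $\lceil4L\Delta_0/\epsilon^2\rceil$ epochs of length $\lceil2V/\epsilon^2\rceil$.

For (b), use $J=\lceil\kappa\ln(2\Delta_0/\epsilon)\rceil$ epochs, the $k$th of length $\tau_k=\lceil\frac{2V}{\mu\epsilon}(1-\frac1{2\kappa})^{J-k}\rceil$. Since $1-\frac1\kappa\le(1-\frac1{2\kappa})^2$, the final error is at most
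$$\Big(1-\frac1\kappa\Big)^J\Delta_0+\sum_{k=1}^J\Big(1-\frac1\kappa\Big)^{J-k}\frac V{2L\tau_k}\le\epsilon.$$
The epoch lengths sum to at most $J+4\kappa V/(\mu\epsilon)$. ∎

## VI. Performance Limits

### A. Statistical Limit

**Theorem 3.** Let $N\ge nm$, $1\le f\le n\lfloor rm\rfloor$, $D>0$ and $0<\rho\le\sigma\sqrt{f/(2nmT)}$. Consider instances with $d=1$, cells that never change, and stationary costs for which $Q$ is quadratic with curvature $\rho/D$ and minimizer in $[0,D]$. In the worst case over these instances:

(a) any output $\hat\theta$ after $T$ rounds has $\mathbb EQ(\hat\theta)-\min Q\ge\rho D/288$;

(b) any estimate of $Q'(\theta)$ at a given point has mean squared error at least $\rho^2/144$.

*Proof.* Put $S=nmT$. We form $J$ *blocks* of $M$ reports each, with every server in at most $w$ blocks.

- If $f\ge n$, let $w=\lfloor f/n\rfloor$. Each server has $w$ blocks, each consisting of all its reports.
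- If $f<n$, let $w=1$. Take $f$ disjoint groups of $\lfloor n/f\rfloor$ servers, and let the reports of each group form a block.

In both cases $J\le f$, $w\le rm$, $M\ge3$ and $J^2M/w\ge fS/2$.

Block $b$ has a parameter $x_b\in[0,1]$. Each report in it carries an independent bit with mean $x_b/M$. A fault-free report equals $\rho\theta/D$ minus $\rho S/J$ times the sum of its bits. Its variance is at most $(\rho S/J)^2w/M\le\sigma^2$. The resulting global cost has derivative $Q'(\theta)=\rho(\theta/D-\bar x)$, where $\bar x$ is the average of the $x_b$.

Consider two randomized adversaries.

- In world 1, the $x_b$ are independent with density $2x$, and there are no faults.
- In world 0, the $x_b$ are independent and uniform. In each block, one uniformly chosen report has its bit drawn with mean $x_b/M+x_b(1-x_b)$, which is less than 1. The senders of these reports form $B$.

World 0 respects both fault bounds. Let $P_x$ be the product law of a block's bits. By the product rule, the altered law is $P_x+x(1-x)\partial_xP_x$. Integration by parts gives
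$$\int_0^1\big(P_x+x(1-x)\partial_xP_x\big)\,dx=\int_0^12x\,P_x\,dx.$$
So the transcript has the same law in both worlds, while $\mathbb E\bar x$ is $2/3$ in one and $1/2$ in the other. Any estimate of $\bar x$ thus has bias at least $1/12$ in one world, and mean squared error at least $1/144$ there. This gives (b). Since $Q(\hat\theta)-\min Q=\frac{\rho D}2(\hat\theta/D-\bar x)^2$, it also gives (a). ∎

On $\Theta=[0,D]$ these instances have $|Q'|\le\rho$. Apply (a) to the average iterate, and recall that online convex optimization on an interval has regret $\Omega(GD\sqrt T)$ even without noise or faults [21]. For fixed $r$ and $f\le n\lfloor rm\rfloor$, the minimax regret is therefore
$$\min\Big\{GDT,\;GD\sqrt T+\sigma D\sqrt{fT/(nm)}\Big\}$$
up to a factor $O(\sqrt{\log(eN/f)})$. This factor is constant when a constant fraction of the devices is Byzantine.

Part (b) shows that the second bound of Theorem 2 is optimal. Part (a) with $D=\rho/\mu$ shows that the $1/\epsilon$ term of Corollary 1(b) is optimal up to a factor $O(\kappa)$.

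### B. Computational Limit

Fix a prime $q$ and a uniform secret $s\in\mathbb F_q^N$. A *$k$-sparse sample* consists of a uniform $k$-subset $K\subseteq[N]$, uniform coefficients $a_i\in\mathbb F_q\setminus\{0\}$ for $i\in K$, and a label $y$. In a *planted* sample, $y=\sum_{i\in K}a_is_i$ with probability $1/2$, and $y$ is uniform otherwise. In a *null* sample, $y$ is always uniform.

**Assumption 1 (sparse LPN over $\mathbb F_q$).** For every constant $c$ there is a $k$ such that every probabilistic polynomial-time algorithm has advantage $o(1)$ in distinguishing $N^c$ planted samples from $N^c$ null samples.

This is an unproved but widely used assumption [22], [23]. It is supported by sum-of-squares lower bounds [24].

**Theorem 4.** Fix $r\in(0,1/2)$, an integer $c\ge1$, and a prime $q\ge2/r$ for which Assumption 1 holds. There are constants $C_0,k$ with the following property. Let $m=\lceil C_0\ln n\rceil$, $N=nm$, $f=\lfloor rN\rfloor$ and $T=N^c$. Consider linear costs on $\Theta=[-1,1]$, with $G=\sigma=1$. Then every algorithm running in time polynomial in $N$ has worst-case regret $\Omega\big(T/(\log N)^{k+3}\big)$ as $n\to\infty$.

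*Proof.* Choose $k$ from Assumption 1 for $N^{c+1}$ samples. Put $\chi(0)=1$ and $\chi(y)=-1/(q-1)$ for $y\ne0$. Equivalently, $\chi(y)$ is the average of $e^{2\pi\mathrm i\,ty/q}$ over $t\ne0$. Averaging over the coefficients, a planted sample has
$$\mathbb E[\chi(y)\mid K,s]=\tfrac12\prod_{i\in K}\chi(s_i).$$
A null sample has $\mathbb E\chi(y)=0$. The Byzantine set will be $B=\{i:s_i=0\}$.

*Part A (simulation).* Fix a sign $\vartheta\in\{\pm1\}$ and let $\epsilon=1/(3m^2)$. In each round, draw samples until $n$ have been kept, rejecting any whose support meets one already kept in that round. The rejection probability is at most $k^2/m$. So $4nT\le N^{c+1}$ samples suffice for the whole run, with probability $1-o(1)$.

Extend the supports $K_j$ uniformly to a partition into cells $C_j\supset K_j$, and choose $\ell_j\in C_j\setminus K_j$ uniformly. Independently in each cell, generate reports in $\{\pm1\}$ as follows.

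- With probability $1-\epsilon$, draw $x$ uniformly from $[-1,1]$ and make the reports independent with mean $x$.
- With probability $\epsilon$, make the reports independent with mean zero, except that the report of $\ell_j$ has mean $\vartheta\chi(y_j)$.

The simulation takes polynomial time and does not use $s$. On null samples, its law does not depend on $\vartheta$.

*Part B (the planted simulation obeys the data model).* Condition on $s$ and the partition, which is uniform. The pairs $(K_j,\ell_j)$ are then independent and uniform within their cells.

Consider a cell with $b<m$ Byzantine devices. Given that $\ell_j$ is any particular fault-free device, the mean of $\prod_{i\in K_j}\chi(s_i)$ is
$$e(b)=\binom{m-1}k^{-1}[z^k]\,(1+z)^b\Big(1-\frac z{q-1}\Big)^{m-1-b},$$
where $[z^k]$ extracts a coefficient. Note that $|e(b)|\le1$.

Let $P_x(g)=\prod_i\frac{1+xg_i}2$, with the product over the cell's fault-free devices. Their reports have law
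$$(1-\epsilon)\int_{-1}^1P_x\,\frac{dx}2+\epsilon\big(P_0+\varrho\,\partial_xP_x|_{x=0}\big),\qquad\varrho=\frac{\vartheta\,e(b)}{2m}.\tag{10}$$
Let $\mathcal L_i$ be the Legendre polynomials, and put $\varphi=\sum_{i=1}^m(2i+1)\mathcal L_i'(0)\mathcal L_i$. By orthogonality, $\int_{-1}^1p\varphi\,\frac{dx}2=p'(0)$ for every polynomial $p$ of degree at most $m$. We have $|\mathcal L_i|\le1$ on $[-1,1]$, and $|\mathcal L_i'(0)|\le i$ by Bernstein's inequality. So $|\varphi|\le3m^3$ and $|\epsilon\varrho\varphi|\le1/2$. Consequently
$$\nu=\epsilon\,\delta_0+\big(1-\epsilon+\epsilon\varrho\,\varphi(x)\big)\frac{dx}2,$$
where $\delta_0$ is the point mass at zero, is a probability measure on $[-1,1]$. Its mean is $\epsilon\varrho$, and (10) equals $\int P_x\,d\nu(x)$.

An adversary can therefore reproduce the simulated cell exactly. It draws $x\sim\nu$ and sets $Q_j^t(\theta)=x\theta$. Fault-free devices report independent signs with mean $x$. Byzantine devices then draw their reports from the conditional law given the fault-free ones.

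*Part C (the fault bounds).* The adversary draws $s$ conditioned on $\big||B|-N/q\big|\le N^{2/3}$, an event of probability $1-o(1)$. Then $|B|\le f$ for large $n$.

By Hoeffding's inequality for sampling without replacement, a cell has $b>rm$ with probability at most $e^{-2r^2m/9}$. Choose $C_0$ so that this happens anywhere in the run with probability at most $1/N$. In such a round, the adversary instead spreads $B$ evenly over the cells and uses zero costs and zero reports. This adversary is legal, and its transcript is within total variation distance $o(1)$ of the planted simulation.

*Part D (the hidden slope).* Given $s$, the law of $b$ is within total variation distance $O(mN^{-1/3})$ of the binomial law with parameters $m$ and $1/q$. Extend $e(b)$ to $b=m$ by the same formula. This case contributes at most $(2/q)^m=N^{-\Omega(1)}$ to the binomial mean. Since
$$\frac{1+z}q+\Big(1-\frac1q\Big)\Big(1-\frac z{q-1}\Big)=1,$$
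the binomial mean of $e(b)$ is
$$\binom{m-1}k^{-1}[z^k]\Big(1-\frac z{q-1}\Big)^{-1}=\binom{m-1}k^{-1}(q-1)^{-k}.$$
Hence, given $s$ and the past, the expected slope of $Q^t$ is $\vartheta\,\alpha(s)$, where $\alpha(s)\ge c'm^{-k-3}$ for a constant $c'>0$.

Let $\bar\theta$ be the algorithm's average iterate. Each $\theta^t$ is chosen before the partition of round $t$. Comparing with the fixed point $-\vartheta$ gives
$$R_T\ge c'm^{-k-3}\,T\,(1+\vartheta\,\mathbb E\bar\theta).$$
Now consider the distinguisher that runs the algorithm on the simulation and accepts with probability $(1+\bar\theta)/2$. By Assumption 1, for each $\vartheta$, the value $\mathbb E\bar\theta$ is within $o(1)$ of its value on null samples. That value does not depend on $\vartheta$. So for one of the two signs, $1+\vartheta\,\mathbb E\bar\theta\ge1-o(1)$. ∎

For the parameters of Theorem 4 we have $\Lambda\le N+2$, so TOURNEY has regret $O(\sqrt T)$. Polynomial time suffices for this regret if either source of difficulty is removed.

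- *No mobility:* Remark 1 applies, and $2^{O(m)}$ is polynomial in $N$.
- *No drift:* Use epochs of length $1,2,4,\dots$, and in each epoch play the minimizer of the linear cost that POOL estimated in the previous one. By Theorem 2, the epoch of length $2^i$ contributes regret $O(2^{i/2})$.

## VII. Conclusion

With persistent identities and a fault-free majority in every cell, Byzantine edge learning needs neither a common minimizer nor vanishing noise. For convex costs, roaming and drift raise the Byzantine term of the regret by at most a factor $O(\sqrt{\log(eN/f)})$ over the lower bound for a static system, for fixed $r$ and $f\le n\lfloor rm\rfloor$. Under sparse LPN, they can together put that regret beyond polynomial time.

Several questions remain open: 1) removing the logarithm from Theorem 1 and finding the right dependence on $1-2r$; 2) removing the factor $\kappa$ from Corollary 1(b) in polynomial time; 3) attaining Theorem 2 in nearly linear time; and 4) linking a device's reports without revealing its route.
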